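# The Risk Inflation of an Arbitrary Design in Normal Regression

Claude

*Autonomous unpublished manuscript*

The smallest risk inflation available in multiple regression is determined, within explicit numerical factors, for each design matrix separately. The errors are normal with known variance $\sigma^2$ and the risk is predictive. Nothing is assumed about the predictors. Let $\Lambda$ be the least dimensionality penalty for which the minimized selection criterion has expectation at least $n\sigma^2$, whatever the mean. It is shown that every estimator has risk inflation at least $\Lambda/4$, and that subset selection with penalty $2\Lambda$ has risk inflation at most $4\Lambda$. When all subsets are candidates, $\Lambda$ can be found within a factor 2 by running the selection on pure noise. The same argument shows that any scale-invariant risk bound met by some estimator is met within a factor 16 by penalized least squares. In particular, least squares over any closed cone, convex or not, is minimax within a factor 16, and this constant is best possible. The proofs rest on a sharp inequality between correlation with Gaussian noise and Bayes risk.

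*AMS subject classifications.* Primary 62C20; secondary 62J05, 60G15.

*Key words and phrases.* Minimax, multiple regression, penalized least squares, risk inflation, variable selection.

## 0. Introduction.

Suppose that a response $Y$ is to be regressed on a subset of $p$ candidate predictors, and that the subset is chosen from the data. Foster and George (1994) measured the cost of this choice by the *risk inflation*: the largest ratio of the predictive risk of the procedure to that of least squares on the correct predictors. For orthogonal predictors they found that the smallest risk inflation is asymptotically $2\log p$, and that a penalty of $2\log p$ per predictor attains it; see also Donoho and Johnstone (1994).

For correlated predictors they observed that the best penalty depends on the design, and they gave only bounds for the worst design. Three questions therefore remain about the design actually in hand. How much risk inflation is unavoidable? Which penalty should be used? Could an entirely different estimator do much better than every penalty?

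Later work has mostly concerned the worst design or well-conditioned designs. Penalties based on counting models were developed by Birgé and Massart (2001, 2007). Matching lower bounds were obtained under sparse eigenvalue conditions or for Gaussian designs [Raskutti, Wainwright and Yu (2011), Verzelen (2012), Su and Candès (2016)]. Zhang (2013) treated each design separately, for $\ell_q$ balls and within a logarithmic factor, which is the whole quantity at stake here. Minimax rates over general sets are described by local entropy [Birgé (1983), Yang and Barron (1999), and for star-shaped sets Prasadan and Neykov (2024)]. Combined with chaining, these results give the order of the minimax risk at a fixed model size, with unspecified constants. Fits to permuted or simulated noise have been used to calibrate selection by Tibshirani and Knight (1999) and Fan, Shao and Zhou (2018).

In this paper all three questions are answered for normal errors with known variance. Let $\Lambda$ be the smallest $\Pi$ such that
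$$
E\min_\gamma\big[\mathrm{SSE}_\gamma+\Pi\sigma^2|\gamma|\big]\ge n\sigma^2\quad\text{for every mean vector,}
$$
and let $\mathrm{RI}^*$ be the smallest risk inflation of any estimator. For every $n$, every $p$, every design and every list of candidate models, the procedure $\gamma_{2\Lambda}$ with penalty $2\Lambda$ satisfies
$$
\Lambda/4\ \le\ \mathrm{RI}^*\ \le\ \mathrm{RI}(\gamma_{2\Lambda})\ \le\ 4\Lambda. \tag{0.1}
$$
There are no remainder terms. Neither constant can be improved for general lists of models. We do not determine the best constants for the list of all subsets.

The substance of (0.1) is its first inequality. It says that the overfitting of one particular procedure is a lower bound on the risk of all procedures. The proof uses the sampling distribution of the selected fit as a prior, together with the inequality
$$
E\langle\theta,Z\rangle\le\int_0^\infty\rho(s)\,ds. \tag{0.2}
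$$
Here $Z$ is standard normal, $\theta$ is any finitely valued random vector, however dependent on $Z$, and $\rho(s)$ is the Bayes risk for estimating $\theta$ in independent normal noise of standard deviation $1/s$.

Inequality (0.2) belongs to the theory of majorizing measures [Talagrand (1987)]. Liu (2025) recast that theory in terms of rate distortion, and Zadik (2026) showed that the integral in (0.2), maximized over priors on a set, is comparable to the Gaussian width of the set. What is added here is the exact constant 1 for each prior, by a proof that uses no chaining, and the statistical consequences. These reach well beyond variable selection. Provided a certain integral converges, the risk function of any family of estimators can be turned into a valid penalty for least squares.

Section 1 fixes the setting. Section 2 defines $\Lambda$ and relates it to a pure noise simulation. Section 3 bounds the risk of penalized selection. Section 4 gives the lower bound, proves (0.1), and recovers the sharp bound $2\log p$ for a class of designs that includes the orthogonal ones. Section 5 treats penalized least squares over arbitrary sets. Section 6 obtains the minimax risk at each model size and adapts to it. Section 7 states the resulting selection procedure. The longer proofs are in the Appendix.

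## 1. The risk inflation of a design.

Let
$$
Y=\mu+\sigma Z,\qquad Z\sim N_n(0,I), \tag{1.1}
$$
with $\sigma$ known. Let $X=[X_1,\dots,X_p]$ be a fixed $n\times p$ matrix whose first column is the intercept. No condition is placed on its rank, and $p$ may exceed $n$.

A model is a subset $\gamma\subset\{1,\dots,p\}$ containing 1. Write $V_\gamma$ for the span of its columns, $P_\gamma$ for the projection onto $V_\gamma$, and
$$
|\gamma|=\dim V_\gamma,\qquad \mathrm{SSE}_\gamma=|Y-P_\gamma Y|^2 .
$$
When the columns are linearly independent, $|\gamma|$ is the number of predictors. Let $\Gamma$ be any nonempty list of models. The case of main interest is the *full list* of all $2^{p-1}$ models.

An estimator $\hat\mu$, possibly randomized, has predictive risk $R(\mu,\hat\mu)=E_\mu|\hat\mu-\mu|^2$. Its risk inflation is
$$
\mathrm{RI}(\hat\mu)=\max_{\gamma\in\Gamma}\ \sup_{\mu\in V_\gamma}\frac{R(\mu,\hat\mu)}{|\gamma|\sigma^2}. \tag{1.2}
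$$
A more demanding version compares $\hat\mu$ with the best fixed model:
$$
\widetilde{\mathrm{RI}}(\hat\mu)=\sup_{\mu\in\mathbb R^n}\frac{R(\mu,\hat\mu)}{\min_{\gamma\in\Gamma}\big[|\mu-P_\gamma\mu|^2+|\gamma|\sigma^2\big]}. \tag{1.3}
$$
Clearly $\mathrm{RI}\le\widetilde{\mathrm{RI}}$. For the full list these are the two criteria of Foster and George, except that (1.3) allows $\mu$ to lie outside the span of $X$. The risk inflation of the design is
$$
\mathrm{RI}^*=\inf_{\hat\mu}\mathrm{RI}(\hat\mu), \tag{1.4}
$$
where the infimum is over all estimators.

The selection procedure with dimensionality penalty $\Pi$ is
$$
\gamma_\Pi=\arg\min_{\gamma\in\Gamma}\big[\mathrm{SSE}_\gamma+\Pi\sigma^2|\gamma|\big], \tag{1.5}
$$
and $\mathrm{RI}(\gamma_\Pi)$ refers to the fit $P_{\gamma_\Pi}Y$. All these ratios are free of $\sigma$, so we take $\sigma=1$ until Section 7.

## 2. The calibrated penalty.

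### 2.1. *Conservative penalties.*

It is convenient to begin with an arbitrary nonempty set $\Theta\subset\mathbb R^n$ and a penalty $\kappa:\Theta\to[0,\infty)$. For $a>0$ define
$$
D_a(\mu,\kappa)=E\sup_{\nu\in\Theta}\big[2\langle Z,\nu-\mu\rangle-a|\nu-\mu|^2-\kappa(\nu)\big]. \tag{2.1}
$$
The supremum may be taken over a countable dense subset of the graph of $\kappa$. By monotone convergence, $D_a$ is therefore the supremum of the corresponding expectations over finite subsets of $\Theta$.

Expanding the square gives
$$
D_1(\mu,\kappa)=n-E_\mu\inf_{\nu\in\Theta}\big[|Y-\nu|^2+\kappa(\nu)\big]. \tag{2.2}
$$
Call $\kappa$ *conservative* if $D_1(\mu,\kappa)\le0$ for all $\mu\in\mathbb R^n$. This means that, on average, the minimized criterion is no smaller than the sum of squared errors about the true mean.

Call $\Theta$ a *cone* if it is closed under multiplication by positive scalars. Convexity is not required. Call $\kappa$ *scale invariant* if $\Theta$ is a cone and $\kappa(t\nu)=\kappa(\nu)$ for all $t>0$. In that case the substitution $\nu=\nu'/a$ gives
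$$
D_a(\mu,\kappa/a)=a^{-1}D_1(a\mu,\kappa). \tag{2.3}
$$

In the regression problem, take
$$
\Theta=\bigcup_{\gamma\in\Gamma}V_\gamma,\qquad k(\nu)=\min\{|\gamma|:\gamma\in\Gamma,\ \nu\in V_\gamma\}.
$$
The function $k$ is scale invariant, and the fit of $\gamma_\Pi$ minimizes $|Y-\nu|^2+\Pi k(\nu)$ over $\Theta$. The *calibrated penalty* is
$$
\Lambda=\min\{\Pi\ge0:\ \Pi k\text{ is conservative}\}. \tag{2.4}
$$
The minimum exists because $D_1(\mu,\Pi k)$ is continuous and decreasing in $\Pi$ and is at most $n-\Pi$. The pure noise version $\Lambda_0$ is the unique root of $D_1(0,\Pi k)=0$, that is,
$$
E\max_{\gamma\in\Gamma}\big[|P_\gamma Z|^2-\Lambda_0|\gamma|\big]=0. \tag{2.5}
$$

**THEOREM 2.1.** *For every design and list, $1\le\Lambda_0\le\Lambda$. For the full list with $p\ge2$,*

(i) $\Lambda\le2\Lambda_0$;

(ii) $\Lambda\le[2\log p+\log(1/\delta)]/(1-\delta)$ *for every* $0<\delta<1$.

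PROOF. The first claim follows from $E|P_\gamma Z|^2=|\gamma|$ and the definitions.

For (i), let $\nu\in V_\gamma$ and $\nu'\in V_{\gamma'}$, and put $v=\nu-\nu'\in V_{\gamma\cup\gamma'}$. Since $|\nu-\mu|^2+|\nu'-\mu|^2\ge|v|^2/2$,
$$
\begin{aligned}
&\big[2\langle Z,\nu-\mu\rangle-|\nu-\mu|^2-\Pi|\gamma|\big]+\big[2\langle -Z,\nu'-\mu\rangle-|\nu'-\mu|^2-\Pi|\gamma'|\big]\\
&\qquad\le2\langle Z,v\rangle-|v|^2/2-\Pi|\gamma\cup\gamma'|
\le2\big[|P_{\gamma\cup\gamma'}Z|^2-(\Pi/2)|\gamma\cup\gamma'|\big].
\end{aligned}
$$
Maximize and take expectations. By the symmetry of $Z$, this gives $D_1(\mu,\Pi k)\le D_1(0,\Pi k/2)$.

For (ii), let $b=\mu-P_\gamma\mu$ and
$$
S_\gamma=|Z|^2-\mathrm{SSE}_\gamma=|P_\gamma Z|^2-2\langle Z,b\rangle-|b|^2 .
$$
With $t=(1-\delta)/2$,
$$
Ee^{tS_\gamma}=\delta^{-|\gamma|/2}e^{(2t^2-t)|b|^2}\le\delta^{-|\gamma|/2}.
$$
For the stated value of $\Pi$ it follows that $Ee^{t(S_\gamma-\Pi|\gamma|)}\le p^{-|\gamma|}$. Each $V_\gamma$ has a basis of columns that includes $X_1$. Hence, summing over distinct subspaces,
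$$
\sum p^{-|\gamma|}\le p^{-1}(1+1/p)^{p-1}\le1. \tag{2.6}
$$
Jensen's inequality now gives $E\max_\gamma(S_\gamma-\Pi|\gamma|)\le0$. □

### 2.2. *Two examples.*

By Theorem 2.1, $\Lambda$ lies between 1 and $(2+o(1))\log p$ for the full list. Both orders occur among strongly collinear designs.

*Factor structure.* Suppose that $X_2,\dots,X_p$ are centered and have Gram matrix $\Delta+FF'$. Here $\Delta$ is diagonal and positive, and $F$ has $r$ columns, with $\log(r+1)=o(\log p)$. This includes orthogonal and positively equicorrelated predictors. Then
$$
\Lambda_0\sim\Lambda\sim2\log p, \tag{2.7}
$$
however small $\Delta$ may be.

To see this, note that $\Lambda_0$ depends only on $X'X$. We may therefore take $X_j=(\Delta_{jj}^{1/2}e_j,f_j)$, where $f_j$ is the corresponding row of $F$. Let $S$ index the $m=(r+1)\lceil\log p\rceil$ largest of the $|Z_j|$, where $Z_j=\langle Z,e_j\rangle$. The span of $\{X_j:j\in S\}$ contains a subspace $W$ of $\mathrm{span}\{e_j:j\in S\}$ that is determined by $S$ and has dimension at least $m-r$. Averaging over the signs of the $Z_j$,
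$$
E|P_WZ|^2=E\sum_{j\in S}(P_W)_{jj}Z_j^2\ge(m-r)\,E\min_{j\in S}Z_j^2 .
$$
For fixed $0<\eta<1$, the number of $j$ with $Z_j^2>2(1-\eta)\log p$ is binomial with mean $p^{\eta-o(1)}$, which is of larger order than $m$. Thus $(m+1)\Lambda_0\ge(m-r)(2-o(1))\log p$, and (2.7) follows from Theorem 2.1.

*Exponentials with nearly equal rates.* Let $X_{ij}=\exp(\delta\lambda_jt_i)$, with distinct rates $\lambda_j$, $\lambda_1=0$, and $n\ge p$ distinct points $t_i$. Divided differences show that, as $\delta\to0$, the span of any $m$ columns converges to the polynomials of degree less than $m$. The exponential bound used above, with $t=3/8$, gives
$$
\lim_{\delta\to0}D_1(0,4k)\le\tfrac83\log\sum_{m\ge1}(2e^{-3/2})^m<0.
$$
So for every $p$ and all sufficiently small $\delta$, this design has full rank and $\Lambda<8$.

## 3. The risk inflation of $\gamma_\Pi$.

The upper bound uses the usual basic inequality for penalized least squares. Suprema with a negative quadratic term, as in (2.1), are the offset complexities of Liang, Rakhlin and Sridharan (2015).

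**LEMMA 3.1.** *Let $0<a<1$ and suppose that $D_a(\mu,\kappa)\le0$. If $\hat\mu$ minimizes $|Y-\nu|^2+\kappa(\nu)$ over $\Theta$, then*
$$
R(\mu,\hat\mu)\le\frac1{1-a}\inf_{\nu\in\Theta}\big[|\nu-\mu|^2+\kappa(\nu)\big]. \tag{3.1}
$$

PROOF. Comparing the criterion at $\hat\mu$ and at a fixed $\nu$ gives
$$
(1-a)|\hat\mu-\mu|^2\le\big[2\langle Z,\hat\mu-\mu\rangle-a|\hat\mu-\mu|^2-\kappa(\hat\mu)\big]+|\nu-\mu|^2+\kappa(\nu)-2\langle Z,\nu-\mu\rangle .
$$
Bound the bracket by its supremum and take expectations. □

For a general penalty the minimum need not be attained. An estimator that comes within $\epsilon$ of the infimum satisfies (3.1) with $\epsilon/(1-a)$ added. The same qualification applies throughout Section 5.

**THEOREM 3.2.** *For every design and list, and every $\Pi\ge2\Lambda$,*
$$
R(\mu,P_{\gamma_\Pi}Y)\le2\min_{\gamma\in\Gamma}\big[|\mu-P_\gamma\mu|^2+\Pi|\gamma|\big]\quad\text{for all }\mu\in\mathbb R^n .
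$$
*Consequently $\widetilde{\mathrm{RI}}(\gamma_\Pi)\le2\Pi$.*

PROOF. The penalty $\Pi k/2$ is conservative, so $D_{1/2}(\mu,\Pi k)\le0$ by (2.3). Apply Lemma 3.1 with $\nu=P_\gamma\mu$, and use $\Pi\ge1$. □

Doubling a critical penalty is reminiscent of the rule of Birgé and Massart (2007). For the worst design, Theorems 2.1 and 3.2 give risk inflation at most $(8+o(1))\log p$. Foster and George state the smaller value $4\log p$. We do not use that result, because the factor 2 multiplying $W$ in their (A.10) is missing from their (A.16).

## 4. Lower bounds for all estimators.

### 4.1. *Correlation with noise and Bayes risk.*

For a random vector $\theta$ in $\mathbb R^n$, let
$$
\rho(s)=E\big|\theta-E[\theta\mid s\theta+Z']\big|^2,
$$
where $Z'\sim N_n(0,I)$ is independent of $\theta$.

**THEOREM 4.1.** *Let $\theta$ take finitely many values, and let $Z\sim N_n(0,I)$. For any joint distribution of $\theta$ and $Z$,*
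$$
E\langle\theta,Z\rangle\le\int_0^\infty\rho(s)\,ds. \tag{4.1}
$$

PROOF. See the Appendix.

In words, a distribution that can be arranged to track the noise is a difficult prior at some noise level. This converts any risk bound into a bound on $D_a$.

**LEMMA 4.2.** *Suppose that for each $\tau>0$ some estimator of $\nu$, based on one $N_n(\nu,\tau^2I)$ observation, has risk at most $R_\tau(\nu)$ for all $\nu\in\Theta$, where $R_\tau(\nu)$ is measurable in $\tau$. Let $a>0$, and suppose that*
$$
\kappa(\nu)\ge2\int_0^{2/a}R_\tau(\nu)\,\frac{d\tau}{\tau^2}\quad\text{for all }\nu\in\Theta. \tag{4.2}
$$
*Then $D_a(\mu,\kappa)\le0$ for every $\mu\in\mathbb R^n$.*

PROOF. We may assume that $\Theta$ is finite. Let $\theta=\theta(Z)$ attain the supremum in (2.1), and take its distribution as the prior. The constant estimator $\mu$ shows that $\rho(s)\le E|\theta-\mu|^2$. The given estimator for $\tau=1/s$, applied to $\theta+Z'/s$, shows that $\rho(s)\le ER_{1/s}(\theta)$. Use the first bound in (4.1) for $s\le a/2$ and the second for $s>a/2$:
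$$
2E\langle Z,\theta-\mu\rangle\le aE|\theta-\mu|^2+2E\int_{a/2}^\infty R_{1/s}(\theta)\,ds\le aE|\theta-\mu|^2+E\kappa(\theta).\qquad\square
$$

Suppose now that $\kappa$ is scale invariant and that $R(\nu,\hat\mu)\le\kappa(\nu)$ on $\Theta$. At noise level $\tau$, the estimator $y\mapsto\tau\hat\mu(y/\tau)$ has risk at most $\tau^2\kappa(\nu)$. Lemma 4.2 with $a=1$ then gives
$$
R(\cdot,\hat\mu)\le\kappa\text{ on }\Theta\quad\Longrightarrow\quad4\kappa\text{ is conservative.} \tag{4.3}
$$

### 4.2. *The penalty $2\Lambda$ is optimal within a factor 16.*

**THEOREM 4.3.** *In model (1.1), for every design and every list $\Gamma$,*
$$
\Lambda/4\le\mathrm{RI}^*\le\mathrm{RI}(\gamma_{2\Lambda})\le\widetilde{\mathrm{RI}}(\gamma_{2\Lambda})\le4\Lambda .
$$

PROOF. If $\mathrm{RI}(\hat\mu)=R<\infty$, then $R(\nu,\hat\mu)\le Rk(\nu)$ on $\Theta$. By (4.3), $4Rk$ is conservative, so $\Lambda\le4R$. The last inequality is Theorem 3.2. □

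Thus no shrinkage rule, model average or Bayes rule, even one tailored to the design, can improve on the risk inflation of $\gamma_{2\Lambda}$ by more than a factor 16. The theorem also shows that the optimal values of (1.2) and (1.3) agree within this factor for every design.

**THEOREM 4.4.** *Let $\Gamma$ consist of the models containing the intercept and exactly one other predictor. For every $\epsilon>0$ there is a design for which*
$$
\mathrm{RI}(\gamma_\Pi)\ge(16-\epsilon)\,\mathrm{RI}^*\quad\text{for all }\Pi .
$$

PROOF. See the Appendix.

It follows that neither $1/4$ nor $4$ can be improved in Theorem 4.3 as stated. Nor can (4.1) hold with a constant $c<1$ on the right, since the argument above would then give the factor $16c^2$.

### 4.3. *When $2\log p$ is unavoidable.*

For the full list, the factor $1/4$ improves continuously to 1 as $\Lambda$ approaches its largest possible order.

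**THEOREM 4.5.** *Let $\Gamma$ be the full list, with $p\ge2$. If some estimator has risk inflation at most $R$, where $0<R\le2\log p$, then*
$$
\sqrt\Lambda\le\sqrt R\,\Big[2-\exp\Big(\frac12-\frac{\log p}{R}\Big)\Big]+\frac\pi2 .
$$

PROOF. See the Appendix.

**COROLLARY 4.6.** *For the full list and any sequence of designs with $p\to\infty$ and $\Lambda\sim2\log p$,*
$$
\mathrm{RI}^*\ge2\log p-o(\log p).
$$

PROOF. Otherwise Theorem 4.5 applies along a subsequence with $R=2r\log p$, for some fixed $0<r<1$. Write $1/r=1+2\log x$ with $x>1$. In the limit we obtain $1+2\log x\le(2-1/x)^2$. But the two sides agree at $x=1$, and the derivative of their difference is $2(x-1)^2/x^3>0$ for $x>1$. This is a contradiction. □

With (2.7), this recovers the lower bound of Foster and George for orthogonal predictors, including its constant, and extends it to the factor designs of Section 2.2.

## 5. Penalized least squares for other models.

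The proof of Theorem 4.3 used only scale invariance. It therefore describes, within fixed factors, all the scale-invariant risk bounds that can be attained for a normal mean.

**THEOREM 5.1.** *Let $\kappa$ be a scale-invariant penalty on a cone $\Theta$.*

(i) *If some estimator has risk at most $\kappa$ on $\Theta$, then $4\kappa$ is conservative.*

(ii) *If $\kappa$ is conservative, then least squares with penalty $2\kappa$ has risk at most $4\kappa$ on $\Theta$.*

(iii) *Under the hypothesis of* (i), *least squares with penalty $8\kappa$ satisfies*
$$
R(\mu,\hat\mu)\le\inf_{\nu\in\Theta}\big[2|\nu-\mu|^2+16\kappa(\nu)\big]\quad\text{for all }\mu\in\mathbb R^n .
$$

PROOF. Part (i) is (4.3). Parts (ii) and (iii) follow from (2.3) and Lemma 3.1 with $a=1/2$. □

The summability conditions on model weights used by Birgé and Massart (2001) are sufficient for a risk bound, but they take no account of overlap between models. The condition in Theorem 5.1 is both necessary and sufficient, within the stated factors.

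**COROLLARY 5.2.** *Let $\Theta$ be a closed cone. Let $R^*$ be its minimax risk, let $R_{\mathrm{LS}}$ be the maximum risk on $\Theta$ of least squares over $\Theta$, and put*
$$
d=n-\inf_{\mu\in\mathbb R^n}E_\mu\min_{\nu\in\Theta}|Y-\nu|^2 .
$$
*Then*
$$
d/4\le R^*\le R_{\mathrm{LS}}\le4d .
$$
*In particular $R_{\mathrm{LS}}\le16R^*$, and no smaller constant is valid for all closed cones.*

PROOF. A constant penalty is conservative exactly when it is at least $d$, and it does not change the least squares fit. Apply Theorem 5.1. The last claim follows from Theorem 4.4, where all the models have the same dimension. □

For a linear model, $d$ is the dimension. In general it is the largest number of residual degrees of freedom lost to fitting. The corollary applies to best subset regression, reduced rank regression, piecewise polynomials with free knots, and the closure of any regression family with a free overall amplitude. Some condition like scale invariance is needed, since least squares can have the wrong rate even over a convex set [Chatterjee (2014)].

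Without scale invariance, the penalty is an integral of the risk over noise levels.

**THEOREM 5.3.** *Let $\Theta$ be any nonempty set, let $R_\tau$ be as in Lemma 4.2, and let $0<a<1$. Define $\kappa$ by equality in (4.2), and suppose that it is finite on $\Theta$. Then least squares with penalty $\kappa$ satisfies (3.1) for every $\mu\in\mathbb R^n$.*

*In particular, suppose that $R_\tau(\nu)=c(\nu)\tau^{2r}$ with $r>1/2$, and let*
$$
C_r=\Big(\frac{4r}{2r-1}\Big)^{2r}.
$$
*Then least squares with penalty $C_r\,c(\nu)/(2r)$ has risk at most $C_r\,c(\mu)$ at each $\mu\in\Theta$.*

PROOF. Combine Lemmas 3.1 and 4.2. For the special case take $a=(2r-1)/(2r)$. □

The integral (4.2) takes the place of an entropy integral, and $r=1/2$ is the boundary familiar from Birgé and Massart (1993). Here the bound holds point by point, and it starts from the risk of any estimators one happens to have. No coverings are constructed.

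## 6. The minimax risk at each model size.

Risk inflation is a maximum over model sizes. A finer question is whether the minimax risk at every size can be approached at once. Let $\Gamma$ be the full list. For $1\le m\le\operatorname{rank}X$, let
$$
\Theta_m=\bigcup_{|\gamma|\le m}V_\gamma ,
$$
and let $R_m^*$ and $d_m$ be the quantities of Corollary 5.2 for this cone. Then $d_m/4\le R_m^*\le4d_m$ for every design.

**THEOREM 6.1.** *Fix $0<\delta<1$ and put*
$$
\kappa_m=\frac{d_m}{1-\delta}+\frac2\delta\log[m(m+1)].
$$
*Let $\hat\mu$ be the least squares fit of the model that minimizes $\mathrm{SSE}_\gamma+2\kappa_{|\gamma|}$ over the full list. Then, for all $m\le\operatorname{rank}X$,*
$$
\sup_{\mu\in\Theta_m}R(\mu,\hat\mu)\le\frac{16}{1-\delta}R_m^*+\frac8\delta\log[m(m+1)].
$$
*For $\delta=1/2$ the right side is at most $48R_m^*$.*

PROOF. We use the following inequality of Bobkov and Götze (1999). If $g(Z)$ is integrable and $Qg(z)=\inf_y[g(y)+|y-z|^2/2]$, then $Ee^{Qg(Z)}\le e^{Eg(Z)}$.

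Fix $\mu\in\mathbb R^n$. With $v$ ranging over $\Theta_m-\mu$, put
$$
S_m(z)=\sup_v\big[2\langle z,v\rangle-|v|^2\big],\qquad
g(y)=\frac\delta2\sup_v\big[2\langle y,v\rangle-(1-\delta)|v|^2\big].
$$
Since
$$
\delta\langle y,v\rangle+|y-z|^2/2\ge\delta\langle z,v\rangle-\delta^2|v|^2/2,
$$
we have $Qg\ge\delta S_m/2$. By (2.3), $Eg(Z)\le\delta d_m/[2(1-\delta)]$. Hence
$$
E\exp\{\delta(S_m(Z)-\kappa_m)/2\}\le\frac1{m(m+1)} .
$$
Summing over $m$ and applying Jensen's inequality gives $E\max_m(S_m(Z)-\kappa_m)\le0$.

Thus $\nu\mapsto\kappa_{k(\nu)}$ is conservative. Because $\kappa_m$ increases with $m$, the fit $\hat\mu$ is least squares with twice this penalty, and Theorem 5.1(ii) bounds its risk on $\Theta_m$ by $4\kappa_m$. Now use $d_m\le4R_m^*$. For the last claim, $\Theta_m$ contains a subspace of dimension $m$, so $R_m^*\ge m\ge\log[m(m+1)]$. □

## 7. Conclusion: a penalty for the design at hand.

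For selection among all subsets, with normal errors and $\sigma^2$ known, the results lead to the following procedure. Run best subset regression on simulated standard normal responses, and solve (2.5) for $\Lambda_0$. Then select
$$
\gamma_{4\Lambda_0}=\arg\min_\gamma\big[\mathrm{SSE}_\gamma+4\Lambda_0\sigma^2|\gamma|\big]. \tag{7.1}
$$
By Theorems 2.1, 3.2 and 4.3,
$$
\widetilde{\mathrm{RI}}(\gamma_{4\Lambda_0})\le8\Lambda_0\le32\,\mathrm{RI}^*
$$
for every design. Overestimating $\Lambda_0$ by a factor $1+\epsilon$ multiplies the bound by the same factor.

The multiplier 4 in (7.1) is chosen to protect against all designs at once, and a smaller one can be better for a particular design, as it is for orthogonal predictors. Each simulated response requires the same search as the selection itself, so no claim of computational efficiency is made.

## APPENDIX

We write $I(\cdot\,;\cdot)$ for mutual information in natural units, and $I(s)=I(\theta;s\theta+Z')$. Two published results are used.

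The first is the identity of Guo, Shamai and Verdú (2005): if $E|\theta|^2<\infty$, then
$$
I(s)=\int_0^su\,\rho(u)\,du. \tag{A.1}
$$
By Tonelli's theorem it implies
$$
\int_0^\infty\rho(s)\,ds=\int_0^\infty I(s)\,s^{-2}\,ds. \tag{A.2}
$$

The second is a case of the inequality of Brascamp and Lieb (1976): a density proportional to $e^{-\psi}$, with $\nabla^2\psi\succeq\delta^{-1}I$, has covariance matrix at most $\delta I$.

The key lemma says that a certain exponential family carries less information than the normal family with the same natural parameters. Its proof uses the heat flow that underlies Föllmer's process [see Lehec (2013)]. It is related to the theorem of Aishwarya and Li (2025) that contracting the input of a Gaussian channel reduces the information transmitted.

**LEMMA A.1.** *Let $U$ take the values $1,\dots,N$ with probabilities $w_i>0$. For $a_i\in\mathbb R^n$ and $c_i\in\mathbb R$, put*
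$$
f(z)=\log\sum_jw_je^{\langle a_j,z\rangle-c_j},\qquad h_i(z)=e^{\langle a_i,z\rangle-c_i-f(z)} .
$$
*Suppose that $Eh_i(Z)=1$ for every $i$. Then*
$$
\sum_iw_i\,E\big[h_i(Z)\log h_i(Z)\big]\le I(U;a_U+Z'). \tag{A.3}
$$

PROOF. For $0\le t\le1$ define
$$
h_i(t,x)=Eh_i(x+\sqrt{1-t}\,Z),\qquad u_i(t,x)=\nabla_x\log h_i(t,x).
$$
We have $\sum_iw_ih_i=1$, and $\nabla f$ lies in the convex hull of the $a_j$. Hence the functions $h_i(t,x)$ and $u_i(t,x)$ are bounded and continuous.

We first show that
$$
|u_i(t,x)-u_j(t,x)|\le|a_i-a_j|. \tag{A.4}
$$
At $t=1$ this is an equality. For $t<1$, let $m(a)$ be the mean of the density in $y$ proportional to
$$
\exp\Big\{\langle a,y\rangle-f(y)-\frac{|y-x|^2}{2(1-t)}\Big\}.
$$
Then $u_i(t,x)=[m(a_i)-x]/(1-t)$. The Jacobian of $m$ is the covariance matrix of this density. Since $f$ is convex, that matrix lies between $0$ and $(1-t)I$ by the Brascamp–Lieb inequality. This proves (A.4).

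Next we interpolate between the two experiments. Given $U=i$, let $V_t$ have density $h_i(t,\cdot)$ with respect to $N_n(0,tI)$. Let $W_\tau=\sqrt\tau\,a_U+Z'$, with $Z'$ independent of $(U,V_t)$. Put
$$
K(t,\tau)=I(U;V_t,W_\tau),\qquad 0\le t,\tau\le1 .
$$
Since $V_0=0$, the right side of (A.3) is $K(0,1)$. Since $V_1$ is marginally standard normal, the left side is $K(1,0)$.

Let $\alpha_i=P(U=i\mid V_t,W_\tau)$. Applying (A.1) conditionally on $V_t$, and writing a variance as half a mean squared difference, gives
$$
\frac{\partial K}{\partial\tau}=\frac14E\sum_{i,j}\alpha_i\alpha_j|a_i-a_j|^2. \tag{A.5}
$$

For the other derivative, let $q_i=P(U=i\mid W_\tau)$, $\bar h=\sum_iq_ih_i$ and $H(x)=x\log x$. With $B$ an independent standard Brownian motion,
$$
K(t,\tau)=I(U;W_\tau)+E\Big[\sum_iq_iH\big(h_i(t,B_t)\big)-H\big(\bar h(t,B_t)\big)\Big].
$$
Given $W_\tau$, the processes $h_i(t,B_t)$ and $\bar h(t,B_t)$ are bounded positive martingales. Itô's formula, in which the stochastic integrands are bounded, gives
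$$
\begin{aligned}
\frac{\partial K}{\partial t}
&=\frac12E\Big[\Big(\sum_iq_ih_i|u_i|^2-\frac{|\sum_iq_ih_iu_i|^2}{\bar h}\Big)(t,B_t)\Big]\\
&=\frac14E\sum_{i,j}\alpha_i\alpha_j\,|u_i(t,V_t)-u_j(t,V_t)|^2 .
\end{aligned} \tag{A.6}
$$
The second line holds because, given $W_\tau$, the variable $V_t$ has density $\bar h(t,\cdot)$ with respect to the law of $B_t$, and $\alpha_i=q_ih_i/\bar h$.

Both derivatives are continuous on the unit square, by bounded convergence. By (A.4), $\partial K/\partial t\le\partial K/\partial\tau$. Hence $K(t,1-t)$ is nonincreasing in $t$, and $K(1,0)\le K(0,1)$. □

The proof of Theorem 4.1 smooths the largest possible correlation by the dual formula of entropic optimal transport [see Léonard (2014)]. It then differentiates in the smoothing parameter.

PROOF OF THEOREM 4.1. Write $\theta=\theta_U$, where $\theta_1,\dots,\theta_N$ are distinct and $P(U=i)=w_i>0$. Put $\ell=\max_i\log(1/w_i)$. For $s>0$ and $g\in\mathbb R^N$ define
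$$
L(s,g)=\frac1sE\log\sum_iw_ie^{s(\langle\theta_i,Z\rangle-g_i)}+\sum_iw_ig_i,\qquad\Psi(s)=\inf_gL(s,g).
$$
Keeping only the largest exponent gives
$$
L(s,g)\ge E\max_i\big(\langle\theta_i,Z\rangle-g_i\big)+\sum_iw_ig_i-\frac\ell s. \tag{A.7}
$$
Taking $i=U$ in the maximum gives the first inequality below. Taking $g=0$ and using Jensen's inequality gives the second:
$$
E\langle\theta,Z\rangle-\frac\ell s\le\Psi(s)\le\frac s2\max_i|\theta_i|^2. \tag{A.8}
$$

The infimum defining $\Psi(s)$ is attained. Indeed, $L$ is unchanged when a constant is added to every $g_i$, so we may require $\sum_iw_ig_i=0$. On this hyperplane (A.7) gives $L\ge\max_i(-g_i)-\ell/s$, which tends to infinity with $|g|$.

For any $g$, define $h_i$ as in Lemma A.1 with $a_i=s\theta_i$ and $c_i=sg_i$. Direct differentiation gives
$$
\frac{\partial L}{\partial g_i}=w_i\big(1-Eh_i(Z)\big),\qquad
\frac{\partial L}{\partial s}=\frac1{s^2}\sum_iw_iE\big[h_i(Z)\log h_i(Z)\big]. \tag{A.9}
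$$
The last sum is an expected Kullback–Leibler divergence from $(w_i)$, so it lies in $[0,\ell]$ for every $g$. Hence $\Psi$ is locally Lipschitz on $(0,\infty)$.

At a minimizing $g$, the first formula in (A.9) shows that $Eh_i(Z)=1$ for all $i$. Lemma A.1 then bounds $\partial L/\partial s$ by $I(s)/s^2$. Since $\Psi\le L(\cdot,g)$, with equality at $s$, it follows that
$$
\Psi'(s)\le I(s)/s^2
$$
wherever the derivative exists. Integrate over $[s_1,s_2]$ and let $s_1\to0$ and $s_2\to\infty$. By (A.8),
$$
E\langle\theta,Z\rangle\le\int_0^\infty I(s)\,s^{-2}\,ds. \tag{A.10}
$$
By (A.2), this is (4.1). □

The design that makes the constants sharp has predictors that differ from one another on many scales at once. Least squares responds to the noise on all these scales. A thresholding estimator errs only on the scales that lie below its threshold.

PROOF OF THEOREM 4.4. Fix $q,\eta\in(0,1)$ and integers $J\ge1$ and $N\ge2$. Let $u$ and $e_{j,i}$, for $0\le j<J$ and $1\le i\le N$, be orthonormal vectors orthogonal to the intercept. For $b\in\{1,\dots,N\}^J$ put
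$$
\theta_b=\sum_{j=0}^{J-1}q^je_{j,b_j},
$$
and let
$$
v=|\theta_b|^2=\sum_jq^{2j},\qquad w=\sum_jq^j,\qquad\lambda=\sqrt{2\log N}.
$$
The predictors are $u$ and all the vectors $u+\delta\theta_b$, where $\delta>0$ is small. Every model in $\Gamma$ has dimension 2. Hence every $\gamma_\Pi$ selects the best-fitting predictor, and it suffices to compare maximum risks.

Consider first the estimator that keeps the coordinates of $Y$ along the intercept and $u$, and applies hard thresholding at $\lambda$ to the coordinates along the $e_{j,i}$. A thresholded coordinate with mean $x$ has risk
$$
E\big[\xi^2\,1\{|x+\xi|>\lambda\}\big]+x^2P(|x+\xi|\le\lambda),\qquad\xi\sim N(0,1).
$$
This is at most $(\lambda+1)/N$ when $x=0$, and at most $1+x^2$ always. When $|x|\ge(1+\eta)\lambda$ it is at most
$$
1+x^2\exp\{-\eta^2x^2/[2(1+\eta)^2]\}\le1+C_\eta,
$$
where $C_\eta$ depends only on $\eta$.

For a mean in any model of $\Gamma$, level $j$ has at most one nonzero coordinate, of size $Aq^j$ for some common $A$. The squares of the sizes below $(1+\eta)\lambda$ sum to at most $(1+\eta)^2\lambda^2/(1-q^2)$. So, for every $\delta$, the minimax risk is at most
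$$
\frac{(1+\eta)^2\lambda^2}{1-q^2}+2+J(\lambda+2+C_\eta). \tag{A.11}
$$

Now consider least squares at $\mu=(t/\delta)u$, where $t=2(1-\eta)w\lambda/v$. Put $y=\langle Y,u\rangle$ and $\xi_b=\langle Z,\theta_b\rangle$. As $\delta\to0$ we have $\delta y\to t$. The reduction in SSE from using $u+\delta\theta_b$ in place of $u$ is
$$
\frac{(y+\delta\xi_b)^2}{1+\delta^2v}-y^2\ \longrightarrow\ 2t\xi_b-t^2v .
$$
The component of the corresponding fit in the span of the $e_{j,i}$ tends to $t\theta_b$. By Fatou's lemma, the lower limit of the risk as $\delta\to0$ is at least
$$
t^2v\;P\Big(\max_b\xi_b>(1-\eta)w\lambda\Big). \tag{A.12}
$$
Since $\max_b\xi_b=\sum_jq^j\max_i\langle Z,e_{j,i}\rangle$, this probability tends to 1 as $N\to\infty$.

The ratio of (A.12) to (A.11) therefore tends to
$$
4\Big(\frac{1-\eta}{1+\eta}\Big)^2\frac{(1-q^2)w^2}{v}
=4\Big(\frac{1-\eta}{1+\eta}\Big)^2(1+q)^2\,\frac{1-q^J}{1+q^J}.
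$$
This exceeds $16-\epsilon$ if $\eta$ is small, $q$ is near 1 and $J$ is large. With these fixed, take $N$ large and then $\delta$ small. □

PROOF OF THEOREM 4.5. Let $A$ denote the right side of the asserted inequality. We show that $A^2k$ is conservative.

Let $\theta$ be any finitely valued function of $Z$ with values in $\Theta$. Put $\bar k=Ek(\theta)$ and $v=E|\theta-E\theta|^2$. It is enough to prove that
$$
E\langle\theta,Z\rangle\le A\sqrt{v\bar k}, \tag{A.13}
$$
for then
$$
E\big[2\langle Z,\theta-\mu\rangle-|\theta-\mu|^2-A^2k(\theta)\big]\le2A\sqrt{v\bar k}-v-A^2\bar k\le0 .
$$
We may assume that $v>0$. Write $s=x\sqrt{R\bar k/v}$. We bound $I(s)$ in two ways.

First, as in Section 4.1, $\rho(s)\le\min(v,R\bar k/s^2)$. So (A.1) gives
$$
I(s)\le\frac{R\bar k}2\,\varphi(x),\qquad
\varphi(x)=\begin{cases}x^2,&x\le1,\\1+2\log x,&x>1.\end{cases} \tag{A.14}
$$

Second, let $G$ be a model subspace of dimension $k(\theta)$ that contains $\theta$, chosen as a function of $\theta$. By (2.6), the entropy of $G$ is at most $\bar k\log p$. Given $G$, let $v_G$ be the total variance of $\theta$. Because the normal distribution maximizes entropy for a given variance, the information about $\theta$ conditional on $G$ is at most
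$$
\frac{\dim G}{2}\log\Big(1+\frac{s^2v_G}{\dim G}\Big).
$$
This is jointly concave in $(\dim G,v_G)$ and increasing in $v_G$, and $Ev_G\le v$. The chain rule and Jensen's inequality give
$$
I(s)\le\bar k\log p+\frac{\bar k}2\log(1+Rx^2). \tag{A.15}
$$

Put $M=(2\log p)/R\ge1$. Together, (A.14) and (A.15) give
$$
I(s)\le\frac{R\bar k}{2}\min\{\varphi(x),M\}+\frac{\bar k}{2}\log(1+Rx^2).
$$
Integration by parts shows that
$$
\int_0^\infty\frac{\min\{\varphi(x),M\}}{x^2}\,dx=4-2e^{(1-M)/2},\qquad
\int_0^\infty\frac{\log(1+Rx^2)}{x^2}\,dx=\pi\sqrt R .
$$
Substituting in (A.10), with $s^{-2}ds=\sqrt{v/(R\bar k)}\;x^{-2}dx$, yields (A.13). □
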